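# Skewing with a Fixed Weight Factor: How Many Orientations Work?

Claude

*Autonomous unpublished manuscript*

## Abstract

Skewing helps greedy decision tree learners by reweighting data according to an orientation and a weight factor. Given a complete dataset, it is known to expose a relevant variable when the weight factor is a random real number. We strengthen this theorem so that it covers every rational weight factor, including the values 2/3 and 3/4 used in practice. If the target has $k$ relevant variables and its minority class has density $\mu$, then at least a $\mu/(2\sqrt k)$ fraction of the orientations work. We prove that this bound is optimal, up to polylogarithmic factors, for every rational weight factor. Finally, we show that for a dense set of irrational weight factors, the fraction can be exponentially small.

## 1. Introduction

A greedy tree learner splits on a variable that is correlated with the label. For parity and other "difficult" functions, the truth table contains no such variable, so the learner cannot tell relevant variables from irrelevant ones. *Skewing* (Page & Ray, 2003) addresses this by reweighting the data. An orientation $\sigma$ names a preferred value for each variable, and a weight factor $p\in(\frac12,1)$ says how strongly that value is favored. Gains are then computed on the reweighted data.

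Rosell, Hellerstein, Ray and Page (2005) analyzed skewing on a complete truth table. Their main theorem states that for every non-constant function and every orientation, a uniformly random real $p$ gives some relevant variable non-zero gain with probability 1.

The algorithm, however, keeps $p$ at a simple fraction and varies $\sigma$. The theorem is silent about such weight factors, and its conclusion is false for each of them. If $p=a/b$, the function "exactly $a$ of the $b$ variables equal 1" has no variable with gain under the all-ones orientation. One must therefore ask *how many* orientations work. We know of no earlier guarantee for a fixed rational $p$ that is better than exponentially small in the number $k$ of relevant variables, even for balanced targets.

We prove a theorem that contains the result of Rosell et al. and answers this question. Let $\mu$ be the density of the target's minority class.

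- For every rational weight factor, at least a $\mu/(2\sqrt k)$ fraction of the orientations work.
- For constant $\mu$, a numerator with a suitable $O(\sqrt k\log k)$ number of bits makes 99% of them work.
- If the numerator is at least $2^k$, or $p$ is transcendental, all of them work.

Most of the paper proves a converse. For every rational weight factor, we construct difficult functions that meet the first bound up to a polylogarithmic factor. Thus, for nearly balanced targets, $\tilde\Theta(\sqrt k)$ random orientations are sufficient and, in the worst case, necessary. The construction also shows that polynomially many bits are needed in the second bound, when $p$ is bounded away from 1. We then examine irrational weight factors and the gain of individual variables.

The closest earlier results vary the weight factor. Rosell et al. show that a given function and orientation have at most $k-1$ bad weight factors, and the journal version of their work (Hellerstein et al., 2009) adds algorithms that choose among product distributions. Arpe and Mossel (2008) extend the count to higher Fourier levels, and show that for each $k$ only finitely many biases are bad for some function. Another line of work perturbs the bias of each variable independently and continuously (Mossel et al., 2003; Kalai & Teng, 2008; Brutzkus et al., 2020; Cornacchia et al., 2025). These arguments avoid the roots of a polynomial by having many biases to choose from. They do not give our bounds when every bias must be $1/3$ or $2/3$.

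## 2. Theoretical Analysis of Fixed Weight Factors

Throughout, the dataset is the full truth table. We first fix notation and restate what it means to have gain. We then outline the argument and prove the main theorem.

### 2.1. Notation and Definitions

For $x\in\{0,1\}^k$, let $\bar x$ be its bitwise complement, and let $x^{\oplus i}$ be $x$ with bit $i$ flipped. Distances are Hamming distances, and $\log$ is to base 2. For a non-constant Boolean function $f$, let $d_f(x)$ be the distance from $x$ to the nearest $v$ with $f(v)\ne f(x)$. Let $\mu(f)$ be the smaller of $\Pr(f=0)$ and $\Pr(f=1)$ under the uniform distribution.

Under the distribution $D_{(\sigma,p)}$, the variables are independent and $x_i=\sigma_i$ with probability $p$. Weight factors lie in $(\frac12,1)$, but the notation makes sense for all $p\in(0,1)$, and $D_{(\sigma,p)}=D_{(\bar\sigma,1-p)}$. For a real-valued function $\psi$, we write $T\psi(\sigma)$ for its expectation under $D_{(\sigma,p)}$.

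A variable *has gain* if its Information Gain for $f$ under $D_{(\sigma,p)}$ is non-zero. An orientation *works* if some variable has gain, and $S(f,p)$ denotes the fraction of orientations that work. A function is *difficult* if no variable has gain under the uniform distribution.

Let $\nu_0(p)$ be the least positive integer that is the constant term of an integer polynomial vanishing at $p/(1-p)$. If there is none, let $\nu_0(p)=\infty$. Define the *numerator* of $p$ to be
$$\nu(p)=\max\{\nu_0(p),\nu_0(1-p)\}.$$
If $p=a/b\in(\frac12,1)$ is in lowest terms, the rational root theorem gives $\nu(p)=a\ge2$. If $p$ is transcendental, then $\nu(p)=\infty$.

### 2.2. Characterization of Gain

Let $\Delta_i=\Pr(f=1\mid x_i=1)-\Pr(f=1\mid x_i=0)$ under $D_{(\sigma,p)}$.

**Lemma 2.1** *For $p\neq\frac12$, the following are equivalent: (i) $x_i$ has gain; (ii) $\Delta_i\ne0$; (iii) $Tf(\sigma)\ne Tf(\sigma^{\oplus i})$.*

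**Proof.** The equivalence of (i) and (ii) is Lemma 2.1 of Rosell et al. (2005). The two conditional probabilities do not depend on $\sigma_i$, so changing $\sigma_i$ from 0 to 1 changes $Tf$ by $(2p-1)\Delta_i$. □

An irrelevant variable has $\Delta_i=0$, and deleting it changes no other $\Delta_i$. We may therefore regard a function with at most $k$ relevant variables as a function on $\{0,1\}^k$.

### 2.3. Proof Idea

As Rosell et al. observed, $\Delta_i$ is a polynomial whose coefficients count assignments by their distance from $\sigma$. They use an extreme coefficient to show that this polynomial is not identically zero. We use the *size* of that coefficient to rule out particular roots.

For example, let $p=2/3$. After scaling, an assignment at distance $j$ from $\bar\sigma$ has weight $2^j$, so only $\bar\sigma$ has odd weight. If flipping $x_i$ at $\bar\sigma$ changes $f$, then $3^{k-1}\Delta_i$ is odd, and $x_i$ has gain. Thus $\sigma$ works whenever $\bar\sigma$ lies on the boundary between the two classes. A larger numerator lets the argument reach farther from the boundary. An isoperimetric inequality then bounds the number of orientations covered.

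### 2.4. Main Result

**Lemma 2.2** *Let $f$ be non-constant on $\{0,1\}^k$, let $p\in(0,1)\setminus\{\frac12\}$, and let $d=d_f(\bar\sigma)$. Let $v$ be at distance $d$ from $\bar\sigma$, with $f(v)\neq f(\bar\sigma)$. If $\binom{k-1}{d-1}<\nu_0(p)$, then every variable on which $v$ and $\bar\sigma$ differ has gain under $D_{(\sigma,p)}$.*

**Proof.** By negating variables, and $f$ if necessary, assume that $\bar\sigma=(0,\dots,0)$ and $f(\bar\sigma)=0$. Suppose $v_i=1$, and put $t=p/(1-p)$. Then
$$\Delta_i=(1-p)^{k-1}\sum_{j=0}^{k-1}c_jt^j.$$
Here $c_j$ is the number of positive assignments with $x_i=1$ and $j$ other ones, minus the number with $x_i=0$ and $j$ ones.

No positive assignment has fewer than $d$ ones. Hence $c_j=0$ for $j<d-1$. For the same reason, and because $v$ is positive, $1\le c_{d-1}\le\binom{k-1}{d-1}$. If $\Delta_i=0$, then dividing by $t^{d-1}$ gives an integer polynomial that vanishes at $t$ and has constant term $c_{d-1}<\nu_0(p)$. This is a contradiction. □

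Let $X$ be binomial with parameters $k$ and $\frac12$, and let $B(j)=\Pr(X\le j)$. We use the following form of Harper's (1966) theorem. For integers $j\ge-1$ and $r\geq 0$, if a non-empty subset of $\{0,1\}^k$ has density at least $B(j)$, then the points within distance $r$ of it have density at least $B(j+r)$.

**Theorem 2.1** *Let $f$ be a non-constant Boolean function with at most $k$ relevant variables, let $\mu=\mu(f)$, and let $p\in(\frac12,1)$. Let $j$ be the least integer with $B(j)\ge\mu$. For every integer $r\ge1$ such that $\nu(p)>k^{r-1}$,*
$$S(f,p)\ge\Pr(|X-j|<r).\tag{1}$$
*Moreover:*

*(a) If $\nu(p)\ge2$, and in particular if $p$ is rational, then $S(f,p)\ge\mu/(2\sqrt k)$.*

*(b) If $0<\delta<1$ and $\nu(p)>k^{\sqrt{k\ln(2/(\mu\delta))}}$, then $S(f,p)\ge1-\delta$.*

*(c) If $\nu(p)\ge2^k$, and in particular if $p$ is transcendental, then every orientation works.*

**Proof.** If $\nu(p)=\nu_0(p)$, we apply Lemma 2.2 to $(\sigma,p)$. Otherwise we apply it to $(\bar\sigma,1-p)$, which defines the same distribution. In both cases, $S(f,p)$ is at least the density of the points $x$ satisfying $\binom{k-1}{d_f(x)-1}<\nu(p)$. Part (c) follows at once. For (1), it suffices to bound the density of $\{x:d_f(x)\le r\}$.

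This set is the intersection of the $r$-neighborhoods of the two classes. The minority class has density more than $B(j-1)$, so its neighborhood has density at least $B(j+r-1)$. The other class has density at least $1-B(j)=B(k-j-1)$, so its neighborhood has density at least $B(k-j-1+r)=1-B(j-r)$. The intersection therefore has density at least $B(j+r-1)-B(j-r)$, which proves (1).

For (a), take $r=1$. The ratio
$$\frac{B(j)}{\Pr(X=j)}=\sum_{i\ge0}\binom{k}{j-i}\Big/\binom kj$$
is non-decreasing in $j$, term by term. Since $j\le\lfloor k/2\rfloor$,
$$\Pr(X=j)\ge B(j)\Pr(X=\lfloor k/2\rfloor)\ge\frac{\mu}{2\sqrt k}.$$

For (b), take $r=\lceil\sqrt{k\ln(2/(\mu\delta))}\,\rceil$. Hoeffding's inequality bounds each of $\Pr(X\le k/2-s)$ and $\Pr(X\ge k/2+s)$ by $e^{-2s^2/k}$. Since $B(j)\ge\mu$, it gives $0\le k/2-j\le\sqrt{(k/2)\ln(1/\mu)}$. It also gives $|X-k/2|<\sqrt{(k/2)\ln(2/\delta)}$ with probability at least $1-\delta$. The two square roots sum to at most $r$, so (b) follows from (1). □

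A random real $p$ is transcendental with probability 1, so (c) implies the theorem of Rosell et al. Part (c) can also be extracted from their proof using the rational root theorem. The new guarantees are (1), (a) and (b).

When $p=a/b$, a non-zero $\Delta_i$ is a multiple of $b^{-(k-1)}$. By Pinsker's inequality, the gain provided by the theorem is then at least $2p(1-p)\Delta_i^2\ge b^{-2k}$.

Part (a) weakens only when the target is nearly constant, and then a learner loses little by stopping. This gives a guarantee for the whole tree.

**Corollary 2.1** *Fix a rational weight factor and $\epsilon\in(0,1)$. Suppose that at each node a learner draws at least $(4\sqrt k/\epsilon)\ln(2k/\epsilon)$ fresh random orientations. It splits on a variable that has gain under one of them, and if there is none, it makes a leaf with the unweighted majority label. On a target with at most $k$ relevant variables, the tree tests only relevant variables and has expected error at most $\epsilon$ under the uniform distribution.*

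**Proof.** Only relevant variables have gain, so the path of an input contains at most $k$ nodes with a non-constant subfunction. By (a), a node with minority density above $\epsilon/2$ becomes a leaf with probability at most $\epsilon/(2k)$. Each input thus ends at such a leaf with probability at most $\epsilon/2$. The remaining leaves contribute error at most $\epsilon/2$. □

## 3. Analysis of the Worst Case

Theorem 2.1(a) counts only orientations associated with the boundary of $f$, and one might expect most other orientations to work too. In this section we show that they need not.

**Theorem 3.1** *For every $p_0\in(\frac12,1)$ there is a constant $C$ with the following property. Let $p=a/b\in(\frac12,p_0]$ be in lowest terms, let $m$ be odd, and let $j$ be an integer with $1\le j\le\log m$. Suppose that $\Lambda=(\log bm)^C$ is at most $\sqrt m$. Then there is a difficult function $f$ on at most $m\Lambda$ variables such that*
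$$|\mu(f)-2^{-j}|\le m^{-2}\qquad\text{and}\qquad S(f,p)\le 2^{-j}\Lambda/\sqrt m .$$

With $k=\lfloor m\Lambda\rfloor$, this says that $S(f,p)\le\mu(f)(\log bk)^{O(1)}/\sqrt k$. So for each rational $p$, Theorem 2.1(a) is tight up to a polylogarithmic factor, for densities ranging from $\frac12$ down to about $1/m$.

Taking $j=1$ also shows that, for some $c>0$, a weight factor $p\le p_0$ with $k^c$ bits can fail on all but a vanishing fraction of the orientations of a nearly balanced function.

### 3.1. Proof Idea

By Lemma 2.1, we need a Boolean $f$ such that $Tf$ is exactly constant around most orientations. For $j=1$ we start with a majority of short parities, $f_0$. Its boundary is small, and $Tf_0$ is very nearly constant.

Away from the boundary, we write the remaining variation as $T\psi$, where $\psi$ is a tiny rational-valued function. We then subtract $\psi$ by changing the labels on a rare event determined by extra variables. The labels we would like to use on that event are fractions, and we simulate them exactly with Boolean labels. The simulation must succeed for most orientations, since $f$ cannot depend on $\sigma$.

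Throughout this section, implied constants depend only on $p_0$, and $m$ is sufficiently large. Put
$$\rho=2p-1,\quad \alpha=2p(1-p),\quad\beta=1-\alpha,\quad u=\alpha\beta,\quad \ell=2\lceil(\log bm)^2\rceil .$$
Then $\alpha$, $u$ and $1-\rho$ are $\Omega(1)$, and $\log b,\log m\le\sqrt\ell$. We will use the identity $1-\rho^4=4u$ and the positive integer
$$U=b^4u=2a(b-a)\bigl(a^2+(b-a)^2\bigr).$$
We write $c\mathbb Z$ for the integer multiples of $c$.

### 3.2. Simulating Fractional Labels

For an integer $s\ge\ell$, an *$s$-die* is a vector $y$ of $R=s^5$ pairs of variables, divided into $s^4$ groups of $s$ pairs. Its other parameters are
$$W=s^3,\qquad N=(R-W)/2,\qquad M=2^{s^4-s^3},\qquad\kappa=U^Wu^N=U^{N+W}/b^{4N}.$$

Call a pair *equal* if its two bits agree, and let $\mathrm{eq}(y)$ count the equal pairs. The die is *active* if $\mathrm{eq}(y)\le W$. An active die has at least $s^4-s^3$ groups with no equal pair. For each of the first $s^4-s^3$ such groups, take the parity of the first bits of its pairs. These parities are the binary digits of a number $\mathrm{roll}(y)\in\{0,\dots,M-1\}$. This builds on von Neumann's (1951) method for obtaining fair bits from a biased coin.

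An orientation of the die is *typical* if it has at least $N$ equal pairs, at least $N$ unequal pairs, and an equal pair in every group. A random orientation is atypical with probability at most $2e^{-s/2}+s^42^{-s}$.

**Lemma 3.1** *There is a function $\omega:\{0,\dots,R\}\to\mathbb Z$, zero above $W$ and with $|\omega|\le M$, such that under every typical orientation:*

*(i) for each $i\le W$, $\mathrm{roll}(y)$ is uniform conditional on $\mathrm{eq}(y)=i$;*

*(ii) $\mathbb E\,\omega(\mathrm{eq}(y))=\kappa$.*

**Proof.** For (i), condition on which pairs of $y$ are equal. This determines the groups used, and the pairs remain independent. Each group used contains a pair whose orientation is equal. For that pair, 01 and 10 are equally likely, so the group's parity is uniform.

For (ii), consider the generating function $\mathbb E\,\zeta^{\mathrm{eq}(y)}$. A pair contributes the factor $\alpha+\beta\zeta$ if its orientation is equal, and $\beta+\alpha\zeta$ otherwise. Let
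$$Q(\zeta)=(1+\beta\zeta/\alpha)(1+\alpha\zeta/\beta)=1+(u^{-1}-2)\zeta+\zeta^2 .$$
A typical orientation supplies at least $N$ factors of each kind. Hence
$$Q(\zeta)^{-N}\,\mathbb E\,\zeta^{\mathrm{eq}(y)}=u^NP(\zeta),\tag{2}$$
where $P$ is the product of the other $W$ factors. It depends on the orientation, but always has degree $W$ and satisfies $P(1)=1$.

Expand $Q^{-N}=\sum_lh_l\zeta^l$, and for $i\le W$ define $\omega(i)=U^W\sum_{l=0}^{W-i}h_l$. Summing the coefficients of $\zeta^0,\dots,\zeta^W$ in (2) gives (ii).

Each $h_l$ is an integer polynomial of degree at most $l$ in $u^{-1}=b^4/U$, so $\omega$ is integer-valued. For $l\le W$ we have $|h_l|\le\binom{2N+l-1}{l}(\beta/\alpha)^l\le(R/\alpha)^W$. Thus $|\omega|\le(W+1)(b^4R/\alpha)^W=2^{O(s^{3.5})}\le M$. □

A single die simulates labels that are multiples of $1/M$. To handle finer fractions, we round them without changing their expectation.

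**Lemma 3.2** *Let $z=(z^1,\dots,z^J)$ consist of $J$ disjoint $\ell$-dice. For every $w\in b^{-J}\mathbb Z$ there is an integer-valued function $[w](z)$ such that $|[w](z)-w|\le2Jb^{2\ell^5}$ for all $z$, and $\mathbb E\,[w](z)=w$ whenever all $J$ orientations are typical.*

**Proof.** For one $\ell$-die $y$, let $\theta(y)$ be the sign of $\omega(\mathrm{eq}(y))$ if $y$ is active and $\mathrm{roll}(y)<|\omega(\mathrm{eq}(y))|$. Otherwise let $\theta(y)=0$. By Lemma 3.1, under a typical orientation $\theta$ has expectation
$$\tau=\kappa/M=U^{N+W}/(b^{4N}M).$$
Since $|\theta|\le1$, we have $0<\tau\le1$.

Let $v$ be the denominator of $\tau$ in lowest terms. Then $v\le b^{2\ell^5}$, because $\tau$ is the expectation of an integer-valued function of $2\ell^5$ variables.

We claim that $b$ divides $v$. Since $U\equiv-4a^4\pmod b$, no odd prime factor of $b$ divides $U$. If $b$ is even, then $a$ and $b-a$ are odd, so $U$ is 4 times an odd number. Thus a prime with exponent $r\ge1$ in $b$ has exponent at most $2r$ in $U$. Its exponent in $\tau$ is at most $2r(N+W)-4rN\le-r$, which proves the claim.

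It follows that $w\in v^{-J}\mathbb Z$. The numerator of $\tau$ is invertible modulo $v$. So any element of $v^{-i}\mathbb Z$ can be moved into $v^{-(i-1)}\mathbb Z$ by subtracting $c_i\tau^i$, for some integer $0\le c_i<v$. Doing this for $i=J,\dots,1$ gives
$$w=c_0+\sum_{i=1}^Jc_i\tau^i,\qquad c_0\in\mathbb Z.$$
Define $[w](z)=c_0+\sum_{i=1}^Jc_i\,\theta(z^1)\cdots\theta(z^i)$. By independence its expectation is $w$, and it differs from $w$ by at most $2Jv$. □

### 3.3. Constructing the Correction

A *block* is a vector of $L=\ell^{11}$ variables. Note that 4 divides $L$. Put $V=\ell^6$ and $K=(L-V)/2$. An orientation of a block is *typical* if it has at least $K$ zeros and at least $K$ ones. A random orientation is atypical with probability at most $2e^{-\ell/2}$.

The next lemma replaces the parity of a block, written $\mathrm{par}$, by a nearly constant function.

**Lemma 3.3** *There is a function $\varphi:\{0,1\}^L\to b^{-2L}\mathbb Z$ such that $|\varphi-\frac12|\le2^{-\Omega(L)}$ everywhere, and $\mathbb E\,\varphi=\mathbb E\,\mathrm{par}$ under every typical orientation.*

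**Proof.** Let $\chi_i=(-1)^{x_i}$ and $\chi=\prod_i\chi_i=1-2\,\mathrm{par}$. We have $\mathbb E\chi_i=(-1)^{\sigma_i}\rho$. So under a typical orientation,
$$\mathbb E\prod_i(1+\chi_i\zeta)=(1-\rho^2\zeta^2)^KP(\zeta)$$
for a polynomial $P$ of degree $V$. Comparing coefficients of $\zeta^L$ shows that $\mathbb E\chi$ is $(-\rho^2)^K$ times the coefficient of $\zeta^V$ in $P$.

Define $\tilde\chi(x)$ to be $(-\rho^2)^K$ times the coefficient of $\zeta^V$ in the series
$$(1-\rho^2\zeta^2)^{-K}\prod_i(1+\chi_i\zeta).$$
Then $\mathbb E\tilde\chi=\mathbb E\chi$ under every typical orientation. Each value of $\tilde\chi$ is an integer polynomial in $\rho$ of degree at most $L$, and so lies in $b^{-L}\mathbb Z$. The coefficients of the series are bounded in absolute value by those of $(1-\zeta)^{-K-L}$. Hence $|\tilde\chi|\le\rho^{2K}(2L)^V\le2^{-\Omega(L)}$.

Choose $\gamma\in b^{-L}\mathbb Z$ within $b^{-L}$ of $\frac12$, and set $\varphi=\mathrm{par}+\gamma(\chi-\tilde\chi)$. This has the required expectation and denominators, and $\varphi-\frac12=(\gamma-\frac12)\chi-\gamma\tilde\chi$. □

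From now on, $R,W,N,M,\kappa$ and $\omega$ refer to an $\ell^2$-die. In particular, $R=\ell^{10}$ and $M=2^{\ell^8-\ell^6}$.

Let $g$ be the AND of $j$ majority functions on disjoint sets of $m$ bits. It has $q=jm$ inputs and mean $2^{-j}$. Let $x=(x^1,\dots,x^q)$ consist of $q$ blocks, with $n=qL$ variables in all. Let $\pi(x)$ be the vector of block parities, and put
$$f_0(x)=g(\pi(x)),\qquad J=2n(R+1).$$
An orientation $\sigma$ of $x$ is *deep* if $g$ is constant on the ball of radius $R$ about $\pi(\sigma)$.

**Lemma 3.4** *There are functions $f_1,\psi$ on $\{0,1\}^n$ and numbers $c,\lambda$ such that:*

*(i) $f_1$ and $\psi/\kappa$ take values in $b^{-J}\mathbb Z$;*

*(ii) $|f_1-2^{-j}|$ and $|\psi|$ are at most $2^{-\Omega(L)}$ everywhere;*

*(iii) if $\sigma$ is deep and is typical on every block, then $Tf_1(\sigma)=Tf_0(\sigma)$ and*
$$Tf_0(\sigma)-T\psi(\sigma)=(1-\lambda)c+\lambda f_0(\sigma).$$

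**Proof.** Let $\hat g$ be the multilinear polynomial that agrees with $g$ on $\{0,1\}^q$, and define
$$f_1(x)=\hat g(\varphi(x^1),\dots,\varphi(x^q)).$$
The coefficients of $\hat g$ are integers, so $f_1$ takes values in $b^{-2n}\mathbb Z$. The partial derivatives of $\hat g$ are at most 1 in absolute value on $[0,1]^q$. Since $q\le2^{2\sqrt\ell}$, this gives $|f_1-2^{-j}|\le q2^{-\Omega(L)}\le2^{-\Omega(L)}$. Multilinearity and independence give $Tf_1(\sigma)=Tf_0(\sigma)$ when every block is typical.

Next, let $F(\sigma)=Tf_0(\sigma)-f_0(\sigma)$ for deep $\sigma$, and let $F(\sigma)=0$ otherwise. Clearly $|F|\le1$. Under $D_{(\sigma,p)}$, the bits of $\pi(x)$ differ from those of $\pi(\sigma)$ independently, each with probability
$$\eta=\tfrac12(1-\rho^L)=2u(1+\rho^4+\dots+\rho^{L-4})\in Ub^{-L}\mathbb Z .$$
For deep $\sigma$, $F(\sigma)$ is a signed sum of terms $\eta^i(1-\eta)^{q-i}$ with $i>R$. So $F$ takes values in $U^Rb^{-n}\mathbb Z$.

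The operators $T$ and $\rho^nT^{-1}$ are the $n$-fold tensor powers of
$$\begin{pmatrix}p&1-p\\1-p&p\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}p&p-1\\p-1&p\end{pmatrix},$$
respectively. Thus $\rho^nT^{-1}$ has entries in $b^{-n}\mathbb Z$, and the absolute values in each row sum to 1. Therefore $G=\rho^nT^{-1}F$ takes values in $U^Rb^{-2n}\mathbb Z$, and $|G|\le1$.

Set $c=f_1(0,\dots,0)$ and $\lambda=1-(1-\rho^{2n})^R$. Define
$$\psi=(1-\lambda)(f_1-c)+\lambda\rho^{-n}G .$$

Since $1-\rho^{2n}=4u(1+\rho^4+\dots+\rho^{2n-4})$, we have $1-\lambda\in U^Rb^{-2nR}\mathbb Z$. Also, $\lambda\rho^{-n}$ is an integer polynomial in $\rho$ of degree at most $2nR$. Both terms of $\psi$ therefore lie in $U^Rb^{-J}\mathbb Z$. As $\kappa=U^{N+W}/b^{4N}$ and $N+W\le R$, this proves (i).

The bounds $0\le\lambda\le1$ and $\lambda\rho^{-n}\le R\rho^n$ complete the proof of (ii).

Finally, for $\sigma$ as in (iii),
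$$T\psi(\sigma)=(1-\lambda)\bigl(Tf_0(\sigma)-c\bigr)+\lambda\bigl(Tf_0(\sigma)-f_0(\sigma)\bigr),$$
which rearranges to the stated identity. □

### 3.4. Proof of Theorem 3.1

Assume that $\ell^{11}\le\sqrt m$. We first construct a function that need not be difficult. Its variables are the blocks $x$, one $\ell^2$-die $y$, and a vector $z$ of $J$ further $\ell$-dice. Their number is $k=n+2R+2\ell^5J\le m\ell^{27}$.

For $0\le i\le W$, let
$$w(x,i)=M\bigl(f_1(x)-\omega(i)\psi(x)/\kappa\bigr).$$
By Lemma 3.4(i), $w(x,i)\in b^{-J}\mathbb Z$, so Lemma 3.2 applies to it. We have $|\omega|/\kappa\le Mu^{-N}\le2^{O(R)}$ and $L=\ell R$. Lemma 3.4(ii) then shows that $w(x,i)/M$ is within $2^{-\Omega(L)}$ of $2^{-j}$.

Rounding changes $w(x,i)$ by at most $2Jb^{2\ell^5}\le2^{O(\ell^6)}$, whereas $M2^{-j}\ge2^{\ell^8-\ell^6-\sqrt\ell}$. Hence $[w(x,i)](z)$ is always an integer between 0 and $M$.

Define $f(x,y,z)=f_0(x)$ when $y$ is not active. When $y$ is active, define
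$$f(x,y,z)=1\iff\mathrm{roll}(y)<[w(x,\mathrm{eq}(y))](z).$$
A uniformly random $y$ is active with probability at most $2^{-\Omega(R)}\le m^{-2}$. So $|\mu(f)-2^{-j}|\le m^{-2}$.

*Computing $Tf$.* Let $\sigma=(\sigma_x,\sigma_y,\sigma_z)$ be typical on every block and die, with $\sigma_x$ deep. Conditional on $x$, $z$ and $\mathrm{eq}(y)=i\le W$, Lemma 3.1(i) shows that $f=1$ with probability $[w(x,i)](z)/M$. Averaging over $z$ turns this into $w(x,i)/M$. Now average over $x$ and $y$, and apply Lemmas 3.1(ii) and 3.4(iii):
$$\begin{aligned}Tf(\sigma)&=\Pr(y\text{ not active})\,Tf_0(\sigma_x)+\Pr(y\text{ active})\,Tf_1(\sigma_x)-\frac{\mathbb E\,\omega(\mathrm{eq}(y))}{\kappa}\,T\psi(\sigma_x)\\&=Tf_0(\sigma_x)-T\psi(\sigma_x)\\&=(1-\lambda)c+\lambda f_0(\sigma_x).\end{aligned}$$

*Counting orientations.* By this formula and Lemma 2.1, $\sigma$ can work only in the following two cases.

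Case 1: $\sigma$ or one of its $k$ neighbors is atypical on some block or die. Since $k\le2^{O(\sqrt\ell)}$, a union bound gives probability at most $k(k+1)2^{-\Omega(\ell)}\le m^{-2}$.

Case 2: $g$ is not constant on the ball of radius $R+1$ about $\pi(\sigma_x)$. Then each of the $j$ majorities can be made 1 by at most $R+1$ flips, and one of them can also be made 0 by at most $R+1$ flips. The number of ones among $m$ fair bits takes each value with probability at most $1/\sqrt m$. Put $\xi=(R+1)/\sqrt m$, so that $j\xi\le1$. This case has probability at most
$$j\cdot2\xi\cdot(\tfrac12+\xi)^{j-1}\le4e^2j\xi\,2^{-j}.$$

Together, the two cases give $S(f,p)\le2^{-j}\ell^{11}/\sqrt m$.

*Making the function difficult.* Carry out the construction with $p'=p^2+(1-p)^2$ in place of $p$. This number lies in $(\frac12,p_0]$, and its denominator divides $b^2$. Obtain $f'$ from the resulting $f$ by replacing each variable with the parity of two new variables.

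Under weight factor $p$, each such parity agrees with the parity of its orientation with probability $p'$. Lemma 2.1(iii) therefore gives $S(f',p)=S(f,p')$, and clearly $\mu(f')=\mu(f)$. Complementing all variables leaves $f'$ unchanged, so each variable equals 1 in exactly half of the positive assignments. Thus $f'$ is difficult.

We still have $\ell=O((\log bm)^2)$. For large enough $C$, the hypothesis $\Lambda\le\sqrt m$ therefore implies that $m$ is sufficiently large and that $2\ell^{27}\le\Lambda\le\sqrt m$. The theorem follows. □

## 4. Analysis of Irrational Weight Factors

The hypothesis $\nu(p)\ge2$ in Theorem 2.1(a) cannot be dropped. Certain irrationally biased coins simulate fair choices in a bounded number of flips (cf. Feldman et al., 1993), and this allows a much simpler construction.

**Theorem 4.1** *For each $p$ in a dense subset of $(\frac12,1)$, which includes $1/\sqrt2$, there are difficult functions $f$ on arbitrarily many variables $k$ with $\mu(f)=\frac12$ and $S(f,p)\le2^{-\Omega(k)}$. The implied constant depends on $p$.*

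**Proof.** For $1\le i\le s$, let $g$ equal 1 when at least $i$ of its $s$ inputs are 1. There is a unique $p$ with $Tg(1,\dots,1)=\frac12$. For $s=i=2$ it is $1/\sqrt2$. For $i=\lceil cs\rceil$ with $c\in(\frac12,1)$, it tends to $c$ as $s\to\infty$, by the law of large numbers. These values of $p$ are thus dense in $(\frac12,1)$.

Let $f$ be the parity of $m$ disjoint copies of $g$ and two further variables. Then $k=sm+2$, and $f$ is balanced and difficult. The expectation of $(-1)^f$ factors over the copies, and a copy with the all-ones orientation contributes the factor 0. If $\sigma$ has two such copies, then $Tf=\frac12$ at $\sigma$ and at all its neighbors. By Lemma 2.1, $S(f,p)\le(m+1)(1-2^{-s})^{m-1}$. □

## 5. Bounds on Individual Variables

So far we have asked for some variable with gain. Lemma 2.2 also gives a bound for *each* relevant variable, with no dependence on $\mu$. Let $I_i$ be the fraction of assignments $x$ with $f(x)\ne f(x^{\oplus i})$.

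**Theorem 5.1** *Let $p\in(\frac12,1)$ satisfy $\nu(p)\ge2$, and let $x_i$ be relevant to $f:\{0,1\}^k\to\{0,1\}$. The fraction of orientations under which $x_i$ has gain is at least $\max\{I_i,2^{-(k-1)/2}\}$. For every odd $k$, there are $f$ and $i$ for which this fraction is exactly $2^{-(k-1)/2}$.*

**Proof.** Write $\#h$ for the size of the support of a function $h$. We first prove an analogue of the uncertainty principle of Donoho and Stark (1989): every non-zero $h$ on $\{0,1\}^r$ satisfies $\#h\cdot\#Th\ge2^r$.

The proof is by induction, and the case $r=0$ is trivial. Let $h_0,h_1$ be the restrictions of $h$ obtained by fixing its last variable. If only $h_c$ is non-zero, then $\#h=\#h_c$ and $\#Th=2\,\#Th_c$. If both are non-zero, let $h_c$ have the smaller support, so that $\#h\ge2\,\#h_c$. The pair $(Th(\sigma,0),Th(\sigma,1))$ is an invertible linear image of $(Th_0(\sigma),Th_1(\sigma))$, so $\#Th\ge\#Th_c$. In either case the claim follows.

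Now take $h=f_{x_i\leftarrow1}-f_{x_i\leftarrow0}$, the difference of the two restrictions of $f$ on $x_i$. Then $\Delta_i$ is $Th$ evaluated at the other $k-1$ bits of $\sigma$. Apply Lemma 2.2 with $d=1$ to $(\sigma,p)$ or to $(\bar\sigma,1-p)$, as in Theorem 2.1. This gives $\#Th\ge\#h=2^{k-1}I_i$. The claim then gives $(\#Th)^2\ge2^{k-1}$, and the lower bound follows.

For equality, divide the other $k-1$ variables into pairs. Let $f=1$ when all pairs are unequal and $x_i$ differs from the parity of their first bits. Then $h$ is the product over the pairs of $\mathbf 1[01]-\mathbf 1[10]$. Its expectation is non-zero exactly when every pair has an unequal orientation. □

## 6. Conclusion

We have shown that, given a complete dataset, skewing does not need a random weight factor. For nearly balanced targets with $k$ relevant variables, the worst-case fraction of orientations that work is 1 for transcendental $p$, is $\tilde\Theta(1/\sqrt k)$ for every rational $p$, and is exponentially small for a dense set of algebraic $p$.

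Some questions remain open. We have not tried to minimize the logarithmic factors in Theorem 3.1. For rational $p$ bounded away from 1, the number of bits needed to make most orientations work lies between $k^{\Omega(1)}$ and $O(\sqrt k\log k)$, and we do not know the exponent. We also do not know whether the $\tilde\Theta(1/\sqrt k)$ rate holds whenever $2\le\nu(p)<\infty$, or whether the exponential rate holds whenever $\nu(p)=1$.
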